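# A Direct Fixed Point Proof of the Bazaraa–Goode Optimality Criteria

Claude

*Autonomous unpublished manuscript*

We consider minimization in Euclidean space subject to an arbitrary set constraint, equality constraints, and an inequality constraint given by an open convex cone. Bazaraa and Goode obtained Fritz John conditions for this problem when the cone of interior directions to the set is convex. We give a short proof of their theorem, assuming that the functions are differentiable at the optimum and that the equality constraints are continuous near it. The multipliers arise directly as limits of normalized constraint residuals at fixed points, with no appeal to an implicit function theorem or a separation theorem. We then show that their theorem in turn yields Brouwer's theorem, and that a minimizer can replace the fixed point when the equality constraints are continuously differentiable.

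## 1. INTRODUCTION

The Fritz John conditions are the basic first order test for a constrained minimum. Mangasarian and Fromovitz [1] established them for problems with both equalities and inequalities. Bazaraa and Goode [2] extended them to cone constraints and to points on the boundary of a further constraint set, which need not be convex or closed.

The proof in [2] first disposes of the case where the equality constraints have dependent gradients. It then eliminates variables by the implicit function theorem, shows that a linearized system involving an auxiliary cone is inconsistent, and separates two convex sets. The implicit function theorem cited there requires a continuous derivative, which the hypotheses do not supply. Halkin [3] derived from Brouwer's theorem a version without this requirement, and used it to prove a multiplier rule. See also Blot [4].

The shortest proofs we know are of two kinds. Penalty proofs, such as those of McShane [5], Brinkhuis and Protasov [6], and Haeser and dos Santos [7], obtain multipliers directly from constraint residuals. They assume continuous derivatives, and so do not give the theorem of [2].

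Proofs of the second kind avoid that assumption but have two stages. The closest to ours is that of Michel [8], as developed by Yilmaz [9] for an open set and finitely many scalar constraints. One supposes that the image of the linearized problem is a neighborhood of the origin, selects preimages of suitable points, and builds from them a map whose fixed point contradicts optimality. The supporting hyperplane theorem then provides the multipliers. For an account of the separation approach, see Pourciau [10].

We replace these two stages by one. The fixed point is used to produce the multiplier itself, so nothing has to be inverted and no preimages have to be selected. The argument needs no distinction according to rank or active constraints.

The ingredients are classical. Taking a normalized residual as multiplier is the idea of the penalty proofs. The fixed point step is the standard proof of the variational inequality of Hartman and Stampacchia [11]; see [12, Chapter I]. That inequality was recently used in [13] for a different purpose, to solve the Lagrange equations under one linear constraint without assuming an optimum. Our contribution is the way these ingredients are combined, which we have not found in the literature.

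Section 2 states the theorem and Section 3 proves it. Section 4 examines the role of Brouwer's theorem.

## 2. THE MAIN RESULT

We follow the notation of [2]. Euclidean $n$-space is $E_n$, the superscript $t$ denotes transposition, and $\operatorname{Cl}$ denotes closure. The Jacobian matrix of a map $\alpha$ at $x$ is $\nabla^t\alpha(x)$, and its transpose is $\nabla\alpha(x)$. A cone is a set closed under multiplication by positive scalars. A polytope is the convex hull of a nonempty finite set. The polar of $Y\subset E_n$ is

$$Y^*=\{\eta : y^t\eta\leqslant 0 \text{ for each } y\in Y\},$$

so that $\emptyset^*=E_n$.

For $\bar x\in X\subset E_n$, the *cone of interior directions* $D(X,\bar x)$, which goes back to Dubovitskii and Milyutin [14], consists of the vectors $\xi$ having a neighborhood $N$ and a number $\delta_0>0$ such that

$$\bar x+\delta y\in X\quad\text{for all } y\in N \text{ and } \delta\in(0,\delta_0).$$

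Let $f$, $g$, and $h$ map an open set containing $X$ into $E_1$, $E_m$, and $E_k$, respectively, and let $C$ be a nonempty open convex cone in $E_m$. Problem P is

$$\text{minimize } \{f(x) : x\in X,\ g(x)\in\operatorname{Cl}C,\ h(x)=0\}.$$

**THEOREM 1.** *Let $\bar x$ solve problem P, and let $D(X,\bar x)$ be convex. Assume that $f$, $g$, and $h$ are differentiable at $\bar x$ and that $h$ is continuous in a neighborhood of $\bar x$. Then there is a nonzero $(u_0,u,v)\in E_1\times E_m\times E_k$ such that*

(i) $-[\nabla f(\bar x)u_0+\nabla g(\bar x)u+\nabla h(\bar x)v]\in D^*(X,\bar x)$,

(ii) $u_0\geqslant0$, $u\in C^*$, *and*

(iii) $u^tg(\bar x)=0$.

We make three remarks on the hypotheses.

1. Theorem 1 of [2] assumes that $h$ is differentiable throughout a neighborhood of $\bar x$. It is therefore contained in the statement above. The weaker condition on $h$ is the one used by Halkin [3].

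2. Neither $f$ nor $g$ need be continuous away from $\bar x$. The proof also applies unchanged to a local solution.

3. Convexity of $C$ is announced in the abstract of [2] and used in its proof, although it is not repeated where P is defined. It cannot be dropped. Take $X=E_1$, $f(x)=-x$, $g(x)=(x,x)$, no equality constraints, and $C=\{y:y_1<0\text{ or }y_2<0\}$. Then $\bar x=0$ solves P, but $C^*=\{0\}$ and (i) forces $u_0=0$.

## 3. PROOF OF THEOREM 1

We use two standard facts about a nonempty compact convex set $B$ in a Euclidean space. Both may be found in [12, Chapter I].

**(A)** Every continuous map of $B$ into itself has a fixed point (Brouwer's theorem).

**(B)** The map $\pi$ sending a point to its nearest point in $B$ is nonexpansive, and $(z-\pi(z))^t(p-\pi(z))\leqslant0$ for every $z$ and every $p\in B$.

The proof rests on one lemma, which produces a multiplier for any affine map that can be approximated by continuous maps without zeros.

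**LEMMA.** *Let $U$ be a nonempty convex set in $E_r$, and let $L(p)=Ap+b$ be an affine map from $E_r$ to $E_s$. Suppose that for each polytope $B\subset U$ and each $\epsilon>0$ there is a continuous $R:B\to E_s$ with*

$$R(p)\neq0\quad\text{and}\quad\|R(p)-L(p)\|\leqslant\epsilon\quad\text{for all }p\in B.$$

*Then some unit vector $\lambda$ satisfies $\lambda^tL(p)\geqslant0$ for all $p\in U$.*

*Proof.* Fix $B$, $\epsilon$, and $R$. By (A), the map $p\mapsto\pi(p-A^tR(p))$ has a fixed point $\bar p\in B$. By (B),

$$R(\bar p)^tA(p-\bar p)\geqslant0\quad\text{for all }p\in B.\tag{1}$$

Hence $\lambda=R(\bar p)/\|R(\bar p)\|$ satisfies

$$\lambda^tL(p)\geqslant\lambda^tL(\bar p)\geqslant\|R(\bar p)\|-\epsilon\geqslant-\epsilon\quad\text{for all }p\in B.\tag{2}$$

Every finite subset of $U$ lies in a polytope $B\subset U$. So (2) shows that any finitely many of the compact sets

$$\{\lambda:\|\lambda\|=1,\ \lambda^tL(p)\geqslant-\epsilon\},\qquad p\in U,\ \epsilon>0,$$

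have a common point. Therefore all of them do, and this point is the required vector. ∎

*Proof of Theorem 1.* We may assume that $\bar x=0$ and $f(0)=0$. Write $D=D(X,0)$. If $D$ is empty, take $(u_0,u,v)=(1,0,0)$. Otherwise put

$$\alpha=(f,g),\qquad K=(-\infty,0)\times C,\qquad U=D\times K.$$

For $(\xi,c)\in U$ and small $\delta>0$, define

$$\begin{aligned}
L(\xi,c)&=\big(\alpha(0)+\nabla^t\alpha(0)\xi-c,\ \ \nabla^th(0)\xi\big),\\
R(\xi,c)&=\big(\alpha(0)+\nabla^t\alpha(0)\xi-c,\ \ h(\delta\xi)/\delta\big).
\end{aligned}$$

To apply the lemma, let a polytope $B\subset U$ and an $\epsilon>0$ be given. For all sufficiently small $\delta\in(0,1)$, the following hold at every $(\xi,c)\in B$:

(a) $\delta\xi\in X$;

(b) $R$ is continuous and $\|R(\xi,c)-L(\xi,c)\|\leqslant\epsilon$;

(c) $c+e\in K$, where $e=[\alpha(\delta\xi)-\alpha(0)]/\delta-\nabla^t\alpha(0)\xi$.

For (a), the vectors $\xi$ that occur form a compact subset of $D$, so finitely many of the neighborhoods $N$ in the definition of $D$ cover them. Statement (b) holds because $h$ is continuous near $0$, is differentiable at $0$, and vanishes there. For (c), differentiability of $\alpha$ at $0$ gives $e\to0$ uniformly on $B$ as $\delta\to0$, while $c$ stays in a compact subset of the open set $K$.

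Fix such a $\delta$. If $R(\xi,c)=0$ at a point of $B$, then $h(\delta\xi)=0$ and $\nabla^t\alpha(0)\xi=c-\alpha(0)$. Consequently

$$\alpha(\delta\xi)=(1-\delta)\,\alpha(0)+\delta\,(c+e).\tag{3}$$

By (c) and the convexity of $\operatorname{Cl}C$, this gives $f(\delta\xi)<0$ and $g(\delta\xi)\in\operatorname{Cl}C$. Together with (a), that contradicts the optimality of $0$. Thus $R$ has no zero in $B$.

The lemma now gives a unit vector $\lambda=(u_0,u,v)$ with $\lambda^tL\geqslant0$ on $U$. Writing $c=(c_0,c_1)$ and $w=\nabla f(0)u_0+\nabla g(0)u+\nabla h(0)v$, we have

$$u^tg(0)+\xi^tw-u_0c_0-u^tc_1\geqslant0\quad\text{for all }\xi\in D,\ c_0<0,\ c_1\in C.$$

Each of $\xi$, $c_0$, and $c_1$ ranges over a cone. Scaling one of them at a time to infinity gives $\xi^tw\geqslant0$, $u_0\geqslant0$, and $u^tc_1\leqslant0$, which are (i) and (ii). Scaling all three to zero gives $u^tg(0)\geqslant0$. The reverse inequality holds because $u\in C^*$ and $g(0)\in\operatorname{Cl}C$, and (iii) follows. ∎

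Identity (3) is the computation underlying Lemma 2 of [2].

It is worth comparing the lemma with the separation theorem on which the two-stage proofs rely. Take $L(p)=R(p)=p$ on a convex set $U$ not containing the origin. Then $\bar p$ is the point of $B$ nearest the origin, and the proof of the lemma becomes a familiar proof that $U$ lies in a half-space bounded by a hyperplane through the origin. Thus the steps needed to prove the separation theorem, with a fixed point in place of the nearest point, already handle the nonlinear constraint. The separate stage devoted to solving $h(x)=0$ disappears.

## 4. THE ROLE OF BROUWER'S THEOREM

One may ask whether (A) is a stronger tool than the problem calls for. Under the hypotheses of [2] it is not, since any proof of the theorem gives a proof of (A) in a few more lines. The rescaling argument below may well be known.

**PROPOSITION.** *Statement* (A) *follows from the special case of Theorem 1 in which $X=E_n$ and $f$, $g$, and $h$ are differentiable everywhere.*

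*Proof.* Suppose that $B\subset E_k$ is nonempty, compact, and convex, and that a continuous $\phi:B\to B$ has no fixed point. The map $\phi\circ\pi$ is bounded and uniformly continuous on $E_k$. The continuous function $\|y-\phi(\pi(y))\|$ never vanishes and tends to infinity with $\|y\|$, so it has a positive lower bound. Convolving $\phi\circ\pi$ with a smooth probability density supported sufficiently near $0$ therefore gives a bounded smooth $\psi:E_k\to E_k$ with no fixed point.

For $(\tau,y)\in E_1\times E_k$, set

$$h(\tau,y)=y-\tau^2\psi(y/\tau^2)\quad(\tau\neq0),\qquad h(0,y)=y.$$

This map is smooth where $\tau\neq0$. Since $\|h(\tau,y)-y\|\leqslant\tau^2\sup\|\psi\|$, it is also differentiable wherever $\tau=0$, with the projection onto $y$ as its derivative. As $\psi$ has no fixed point, $h$ vanishes only at the origin.

The origin therefore solves P with $X=E_{1+k}$, $f(\tau,y)=\tau$, $g\equiv-1$, and $C=(-\infty,0)$. Condition (iii) gives $u=0$, and then (i) gives $(u_0,v)=0$. This contradicts Theorem 1. ∎

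When $h$ is continuously differentiable near $\bar x$, which is the case covered by the classical implicit function theorem, our proof needs neither (A) nor (B). The Jacobian $J$ of the map $R$ in the proof of Theorem 1 differs from the matrix $A$ of $L$ only in having the block $\nabla^th(\delta\xi)$ in place of $\nabla^th(0)$. For small $\delta$ we thus have

$$\|(J(p')-A)(p-p')\|\leqslant\epsilon\quad\text{for all }p,p'\in B.$$

Let $\bar p$ minimize $\|R\|^2$ over $B$. Differentiating along segments from $\bar p$ gives, in place of (1),

$$R(\bar p)^tJ(\bar p)(p-\bar p)\geqslant0\quad\text{for all }p\in B.$$

With $\lambda=R(\bar p)/\|R(\bar p)\|$, it follows that $\lambda^tL(p)\geqslant\lambda^tL(\bar p)-\epsilon\geqslant-2\epsilon$ on $B$. The rest of the proof is unchanged.

In this form the argument is a penalty proof in the spirit of [5]. The general proof freezes the Jacobian at $\bar x$, and Brouwer's theorem supplies the point $\bar p$ that minimization would otherwise provide.
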